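# ATTAINABLE RATES IN FUNCTIONAL INVERSE REGRESSION WITH A GAUSSIAN REGRESSOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ferré and Yao (2005) proposed a root-$n$ estimator of the Effective Dimension Reduction (EDR) space of a functional regression, which was later shown to be inconsistent in general. We determine which rates are possible, one model at a time, for estimators that are equivariant under orthogonal transformations of the function space. The regressor is Gaussian, the link is regular, and the inverse regression curve has full rank $D$, with $D$ known. The covariance operator is only assumed injective: there is no condition on the decay or spacing of its eigenvalues, or on the smoothness of the EDR directions. We give an explicit sequence $r(n)$ such that, for $0<\gamma<1$, a risk $O(n^{-\gamma})$ is attainable if and only if $r(n)=O(n^{-\gamma})$. A single estimator has risk $O(r(n)\log n)$ at every such model, and the logarithm cannot be removed uniformly. Root-$n$ estimation is possible if and only if the EDR space lies in a finite-dimensional invariant subspace of the covariance operator.

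*Key words and phrases:* Dimension reduction, envelope, equivariance, functional data analysis, inverse regression, principal components.

## 1. Introduction

In spectrometry one predicts a chemical content $Y$ from an absorbance curve $X$. Regression on the first principal components of $X$ can fail, since the useful directions need not be those of largest variance. This led Ferré and Yao (2003, 2005) to the functional form of the model of Li (1991),

$$Y=g(\langle\theta_1,X\rangle,\ldots,\langle\theta_D,X\rangle,\varepsilon).\tag{1}$$

Here $X$ and the $\theta_d$ belong to a Hilbert space $H$, the link $g$ is unknown, and $\varepsilon$ is independent of $X$. The aim is to estimate the EDR space $E_D=\mathrm{span}(\theta_1,\ldots,\theta_D)$.

Let $\Gamma$ and $\Gamma_e$ be the covariance operators of $X$ and $E(X|Y)$. Ferré and Yao (2005) tried to avoid inverting $\Gamma$ by using the eigenvectors of $\Gamma_e^+\Gamma$, and their Theorem 4.1 asserts a root-$n$ rate. Forzani and Cook (2007) and Cook, Forzani and Yao (2010) showed that this needs a strong additional condition. When $\Gamma_e$ has rank $D$, the range of $\Gamma_e^+\Gamma$ is $\Gamma E_D$, which usually differs from $E_D$. This settles the case of one estimator. It leaves open for which models some other method achieves the root-$n$ rate, and what the rate is for the remaining models.

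The available answers concern the worst case over a class. Chen, Tian, Huang, Lin and Liu (2023) prove that functional sliced inverse regression attains the minimax rate found by Hall and Horowitz (2007) for the linear model. They allow non-Gaussian regressors, but require separated eigenvalues and polynomially decreasing coefficients. In linear regression, comparisons at a single model have recently been obtained within families of spectral filters; see Kim, Fu, Bartlett, Lee and Wu (2026) and arXiv:2612.42617.

We give the rate at each Gaussian model, for the class of all estimators that do not favor a system of coordinates in $H$. It is an explicit function of the eigenvalues of $\Gamma$ and of the position of $E_D$. Besides a variance term and a bias term, it contains the cost of not knowing the eigenvectors of $\Gamma$. This cost can change the exponent, even when the eigenvalues are proportional to $j^{-a}$. The main difficulty is to evaluate it up to constants for an arbitrary spectrum, where perturbation expansions do not apply.

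Several ingredients have antecedents. Ng (2004) used orthogonal equivariance to obtain lower bounds. Wahl (2022) did so for eigenspaces of a covariance operator; the quantities $c_{ij}$ below appear in his bounds, and our identity (13) is in the spirit of his van Trees inequality. The thresholding of empirical principal components is due, in the linear model, to Silin and Fan (2022), following Donoho and Johnstone (1994). Treating a nonlinear link as a linear signal plus noise goes back to Brillinger (1983). The study of sample eigenvectors through the resolvent is standard in random matrix theory (Bai and Silverstein (2010), Ledoit and Péché (2011)).

Section 2 states the assumptions and Section 3 gives the rate. Section 4 constructs the estimator and answers the root-$n$ question. Examples are in Section 5 and proofs in Section 6.

## 2. The Model

The space $H$ is real, separable and infinite-dimensional. We observe independent copies $(X_k,Y_k)$, $k=1,\ldots,n$, of $(X,Y)$. The response is real and $D$ is known.

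**(A-1)** $X$ is centered Gaussian and $\Gamma$ is injective.

We choose the unit of measurement so that $\mathrm{tr}\,\Gamma=1$. Let $\delta_1\ge\delta_2\ge\cdots>0$ be the eigenvalues of $\Gamma$ and $(u_i)$ an orthonormal basis of eigenvectors. Ties are allowed. Let $\Theta:\mathbb R^D\to H$ have columns $\theta_d$, normalized so that $\Theta^*\Gamma\Theta=I$, and put $\kappa=\|\Theta\|^2\ge1$. Then $U=\Theta^*X$ is standard normal. We write $P_u$ for the law of $g(u,\varepsilon)$.

**(A-2)** $\Gamma_e$ has rank $D$.

**(A-3)** For some $L$ and all $u,u'$, the Hellinger distance satisfies $h(P_u,P_{u'})\le L|u-u'|e^{L(|u|+|u'|)}$.

Assumption (A-2) is the usual coverage condition and is used only for upper bounds. Assumption (A-3) is used only for lower bounds. It holds if $Y=g_0(U)+\varepsilon$ with normal noise and a gradient $\nabla g_0$ of at most exponential growth.

An estimator $F_n$ is a measurable function of the sample whose values are subspaces of $H$ of dimension at most $D$. It is *coordinate-free* if, for every orthogonal operator $Q$,

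$$F_n(QX_1,\ldots,QX_n;Y_1,\ldots,Y_n)=Q\,F_n(X_1,\ldots,X_n;Y_1,\ldots,Y_n).$$

Sliced and smoothed inverse regression, their truncated and ridge versions, and partial least squares are coordinate-free, also when tuned by cross-validation. Methods built on a fixed spline or wavelet basis are not, and our lower bounds in Theorems 3.1 and 4.2 do not apply to them.

Let $\Pi_F$ be the orthogonal projector onto $F$, and $\Pi=\Pi_{E_D}$. For $s\in\{0,1\}$ we use the loss

$$L_s(F)=1-\frac1D\,\mathrm{tr}\big(\Pi_{\Gamma^{s/2}F}\,\Pi_{\Gamma^{s/2}E_D}\big).$$

The loss $L_0$ measures the error in the directions, and $1-L_1$ is the squared trace correlation between the true and estimated indices. Both kinds of criterion appear in Ferré and Yao (2005).

The letters $c,C$ denote positive constants that depend only on $D$, an upper bound for $\kappa$, the family $(P_u)$, and the kernel of Section 4. They do not otherwise depend on $\Gamma$ or $\Theta$.

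## 3. The Attainable Rates

Put

$$\omega_i=\frac{\|\Pi u_i\|^2}{D},\qquad c_{ij}=\frac{\delta_i\delta_j}{n(\delta_i-\delta_j)^2},$$

with $c_{ij}=+\infty$ if $\delta_i=\delta_j$, in particular if $i=j$. The $\omega_i$ sum to one. For a finite set $M$ of indices, define

$$r_s(n,M)=\sum_{j\in M}\frac{\delta_j^{s}}{n\delta_j}+\sum_{i\ge1}\delta_i^s\,\omega_i\min\Big(1,\sum_{j\notin M}c_{ij}\Big),\qquad r_s(n)=\inf_M r_s(n,M).\tag{2}$$

The first sum is the variance incurred by estimating the coordinates in $M$. An index $i\notin M$ contributes its full bias $\delta_i^s\omega_i$. An index $i\in M$ contributes the part of its signal that the sample confuses with coordinates outside $M$.

**Theorem 3.1.** *Assume* (A-1), *and let $s\in\{0,1\}$ and $n\ge1$.*

(i) *Under* (A-3), *every sequence $(F_m)$ of coordinate-free estimators satisfies*

$$\frac1n\Big(1+\sum_{m=1}^nE\,L_s(F_m)\Big)\ge c\,r_s(n).$$

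(ii) *Under* (A-2), *there is a coordinate-free estimator $F_n$, constructed from the sequences $(\delta_i)$ and $(\omega_i)$, such that $E\,L_s(F_n)\le C\,r_s(n)$.*

The proof is in Appendices 6.2 and 6.3. There is no supremum over models in (i), and the estimators may be designed for the very model at which they are evaluated. The bound concerns the risk averaged over sample sizes. We do not assert it for the risk at the single size $n$. The average suffices to characterize rates, as the following immediate consequence shows.

**Corollary 3.2.** *Assume* (A-1) *to* (A-3). *Let $a_n>0$ satisfy $\sum_{m\le n}a_m=O(na_n)$, for instance $a_n=n^{-\gamma}$ with $0<\gamma<1$. There is a coordinate-free sequence with $E\,L_s(F_n)=O(a_n)$ if and only if $r_s(n)=O(a_n)$.*

In particular, these rates are the same for all links satisfying (A-2) and (A-3).

We record two elementary facts. Since $\sum\delta_i\omega_i\ge1/\kappa$, we have $c/n\le r_s(n)\le1$. Since $\sum\delta_j=1$,

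$$\sum_{j:\ \delta_j/\delta_i\notin(1/2,\,2)}c_{ij}\le\frac4{n\delta_i}.\tag{3}$$

For $i\in M$, these terms are absorbed by the first sum in (2). Thus only pairs of comparable eigenvalues affect the order of $r_s(n)$.

## 4. Estimation of the EDR Space

Let $\Gamma_n=n^{-1}\sum X_k\otimes X_k$. Almost surely it has $n$ distinct positive eigenvalues $\lambda_1>\cdots>\lambda_n$, with eigenvectors $\hat u_l$ and eigenprojectors $\pi_l$. Fix a compactly supported kernel $K$ with $\int K^2=1$. The bandwidth is included in $K$ and does not vary with $n$. Let

$$\hat m(y)=\frac1n\sum_{k=1}^nX_kK(Y_k-y),$$

the numerator of the kernel estimate of $E(X|Y=y)$. Let $\hat b_1,\ldots,\hat b_D$ be the leading eigenvectors of $\int\hat m(y)\otimes\hat m(y)\,dy$. For $J\subset\{1,\ldots,n\}$ put

$$\Gamma_J^+=\sum_{l\in J}\lambda_l^{-1}\pi_l,\qquad \hat E(J)=\Gamma_J^+\,\mathrm{span}(\hat b_1,\ldots,\hat b_D).$$

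If a tie makes this ambiguous, we take $\hat E(J)=\{0\}$. Our estimator is $\hat E=\hat E(\hat J)$, where

$$\hat J=\Big\{l:\ \frac n{\lambda_l}\int\langle\hat m(y),\hat u_l\rangle^2dy>\tau_l^2\Big\},\qquad\tau_l^2=8\log\frac{\mathrm{tr}\,\Gamma_n}{\lambda_l}.\tag{4}$$

It is coordinate-free, does not depend on the scale of $X$, and uses no knowledge of the model except $D$.

**Theorem 4.1.** (i) *Under* (A-1) *and* (A-2), *$E\,L_s(\hat E)\le C\,r_s(n)\log n$ for $n\ge2$ and for both $s=0$ and $s=1$.*

(ii) *Let $D=1$ and $Y=U+\varepsilon$, with $\varepsilon$ standard normal. For $s\in\{0,1\}$, all large $n$, and every estimator $F_n$, coordinate-free or not, there is a model satisfying* (A-1) *with $\kappa\le3$ for which $E\,L_s(F_n)\ge c\,r_s(n)\log n$.*

We now come to the root-$n$ question. The smallest closed $\Gamma$-invariant subspace containing $E_D$ is called its *envelope* (Cook, Li and Chiaromonte (2010)). It is finite-dimensional exactly when only finitely many $\omega_i$ are positive.

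**Theorem 4.2.** *Under* (A-1) *to* (A-3), *the following statements are equivalent.*

(a) *The envelope of $E_D$ is finite-dimensional.*

(b) *$r_0(n)=O(1/n)$.*

(c) *Some coordinate-free sequence satisfies $\|\Pi_{F_n}-\Pi\|_{hs}=O_p(1/\sqrt n)$.*

(d) *$E\|\Pi_{\hat E}-\Pi\|_{hs}^2=O(1/n)$.*

Here $\|\cdot\|_{hs}$ is the Hilbert-Schmidt norm. The proofs are in Appendices 6.4 and 6.5.

Root-$n$ consistency under a finite-dimensionality assumption is known for envelope methods in functional linear regression (arXiv:2505.14876). Theorem 4.2 shows that a finite-dimensional envelope is also necessary. The method of Ferré and Yao (2005) has the right target in the special case where the envelope is $E_D$ itself.

## 5. Applications

### 5.1. Algorithm

The estimator $\hat E$ is computed as follows.

1. Diagonalize $\Gamma_n$.
2. Compute $\hat m$ and the vectors $\hat b_1,\ldots,\hat b_D$.
3. Select the principal components by (4).
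4. Return the span of the vectors $\sum_{l\in\hat J}\lambda_l^{-1}\langle\hat b_d,\hat u_l\rangle\hat u_l$, $d=1,\ldots,D$.

Ferré and Yao (2003) invert $\Gamma_n$ on its first $k_n$ components. Here the response chooses the components, which need not be consecutive.

### 5.2. Three spectra

In these examples $a>1$, and the implied constants depend on the model.

*Regularly decreasing coefficients.* Let $\delta_j\asymp j^{-a}$ and $\omega_j\asymp j^{-2b}$, with $b>1/2$. We always have

$$r_s(n)\ge\sum_j\delta_j^s\min\big(\omega_j,1/(n\delta_j)\big).\tag{5}$$

For an upper bound, take $M=\{1,\ldots,k\}$ with $k\asymp n^{1/(a+2b)}$, and apply (3) to the indices with $\delta_i\ge2\delta_{k+1}$. The two bounds give

$$r_s(n)\asymp n^{-(2b-1+sa)/(a+2b)}.$$

For $s=0$ this is the rate of Chen et al. (2023). For Gaussian regressors it therefore needs neither their spacing condition nor their restriction $b>1+a/2$. Moreover, no coordinate-free method improves the exponent at any one of these models.

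*Lacunary coefficients.* Let $\delta_j$ be proportional to $j^{-a}$. Let $\omega_i\asymp i^{-2b}$ when $i$ is a power of two, with $b>0$, and $\omega_i=0$ otherwise.

Consider a large power of two $i$. If $M$ contains $i$ and has $k\le i/8$ elements within distance $i/4$ of it, then $\sum_{j\notin M}c_{ij}$ is at least of order $i^2/(nk)$. The $k$ nearest indices achieve this order. The cost attached to $i$ is then of order $ki^a/n+i^{-2b}\min(1,i^2/(nk))$. Either we omit $i$, at cost $i^{-2b}$, or we take $k\asymp\max(1,i^{1-b-a/2})$. Summing over powers of two gives

$$r_0(n)\asymp n^{-2b/\max(a+2b,\ 1+b+a/2)}.$$

There is a change of regime at $a+2b=2$. Below it, the rate is polynomially slower than the right side of (5), because of the unknown eigenvectors.

*Multiple eigenvalues.* Keep the lacunary $\omega_i$, and let $\delta_j$ be proportional to $2^{-ak}$ for $2^k\le j<2^{k+1}$. Each block must now be selected entirely or not at all, and

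$$r_0(n)\asymp n^{-2b/(a+2b+1)}.$$

The last two examples have the same orders of magnitude for $\delta_j$ and $\omega_j$, but different exponents.

## 6. Appendix-Technical Results

### 6.1. Preliminaries

Since $c/n\le r_s(n)\le1$, we may assume that $n$ exceeds any given constant. Let $\mathbf X:H\to\mathbb R^n$ be defined by $(\mathbf Xh)_k=\langle X_k,h\rangle$. The vectors $v_l=\mathbf X\hat u_l/\sqrt{n\lambda_l}$ form an orthonormal basis of $\mathbb R^n$. The $\hat u_l$ are chosen as measurable functions of $\Gamma_n$. Let $\lambda_0=0$, let $\pi_0$ be the projector onto $\ker\Gamma_n$, and put $0^0=1$. For $0\le l\le n$ define

$$q_l=\frac{\mathrm{tr}(\Pi\pi_l)}D,\qquad t_l=(\lambda_l+1/n)^s,\qquad w(x)=\frac1{1+nx}.$$

The $q_l$ sum to one. The proofs pass through the quantity

$$\rho=E\sum_{l=0}^nt_l\min(q_l,w(\lambda_l)).$$

Let $\Omega_0$ be the event on which

$$\tfrac12\le\mathrm{tr}\,\Gamma_n\le2,\qquad\tfrac12I\le\Theta^*\Gamma_n\Theta\le2I,\qquad c(\Gamma+I/n)\le\Gamma_n+I/n\le C(\Gamma+I/n).\tag{6}$$

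We have $P(\Omega_0^c)\le Ce^{-cn}$. For the first two conditions this is Bernstein's inequality. For the third we use Koltchinskii and Lounici (2017): for a centered Gaussian sample with covariance $\Sigma$ and $\|\Sigma\|\le1$, and for $t\ge1$, with probability at least $1-e^{-t}$,

$$\|\Sigma_n-\Sigma\|\le C(\sqrt\eta+\eta),\qquad\eta=(\mathrm{tr}\,\Sigma+t)/n.$$

Apply this to $(\Gamma+C'I/n)^{-1/2}X$, whose covariance has trace at most $n/C'$, with $C'$ large and $t=n/C'$.

On $\Omega_0$ we also have $w(\Gamma)\le Cw(\Gamma_n)$, and $t_l\min(q_l,w(\lambda_l))\ge cq_l/n$. Hence $\rho\ge c/n$.

Changing the signs of any of the $u_i$ preserves the law of $X$. So if $A=\sum_la_l\pi_l$, where the $a_l\ge0$ depend only on the eigenvalues of $\Gamma_n$, then $EA$ is diagonal in the basis $(u_i)$, and

$$E\sum_la_lq_l=\sum_i\omega_iE\langle u_i,Au_i\rangle.\tag{7}$$

A direct computation gives

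$$E\|(\Gamma_n-\delta_iI)u_i\|^2=(\delta_i+\delta_i^2)/n\le2\delta_i/n.\tag{8}$$

For a nonnegative operator $G$, let $d_G(\Theta,F)$ be the minimum of $\|G^{1/2}(\Theta-B)\|_{hs}$ over linear maps $B:\mathbb R^D\to F$. Since $I\le\Theta^*\Gamma^s\Theta\le\kappa I$,

$$DL_s(F)\le d_{\Gamma^s}(\Theta,F)^2\le\kappa DL_s(F),\qquad Dq_l\le\|\pi_l\Theta\|_{hs}^2\le\kappa Dq_l.\tag{9}$$

Finally, projectors $P$ of rank $D$ and $P'$ of rank at most $D$ satisfy

$$\|(I-P')P\|^2_{hs}\le\|P-P'\|_{hs}^2\le2\|(I-P')P\|^2_{hs}.\tag{10}$$

### 6.2. Proof of Theorem 3.1(i)

The result follows from the next two lemmas.

**Lemma 6.1.** *Under* (A-1) *and* (A-3), *every coordinate-free sequence satisfies $n\rho\le C(1+\sum_{m\le n}EL_s(F_m))$.*

**Proof.** Fix $m\le n/2$. We draw $n$ curves, although the estimator sees only the first $m$, and apply Assouad's method in the eigenbasis of $\Gamma_n$.

*Step 1: random signs.* Let $\mathcal J=\{0\le l\le n:\lambda_l\le1/(4\kappa)\}$. Given the curves, take independent uniform signs $\sigma_l$ for $l\in\mathcal J$, and $\sigma_l=1$ otherwise. Put $Q_\sigma=\sum_l\sigma_l\pi_l$ and $\Theta_\sigma=Q_\sigma\Theta$. For $k\le m$, draw $Y_k$ from $P_{\Theta_\sigma^*X_k}$. Let $F$ be the value of $F_m$ at $(X_k,Y_k)_{k\le m}$.

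For every orthogonal matrix $O$, the data $O\mathbf X$ have the same law as $\mathbf X$ and the same $\Gamma_n$. So $V=(v_1,\ldots,v_n)$ is Haar distributed and independent of $\Gamma_n$. Replacing each $X_k$ by $Q_\sigma X_k$ preserves $\Gamma_n$ and changes the signs of some columns of $V$. Hence the $Q_\sigma X_k$ are independent copies of $X$, and $(Q_\sigma X_k,Y_k)_{k\le m}$ is a sample from the true model. At this sample the estimator equals $Q_\sigma F$.

Let $\Gamma'$ be the empirical second moment of the $X_k$ with $k>n/2$. Put $G'=(\Gamma')^s$ and $G=\Gamma_n^s$. The operator $Q_\sigma G'Q_\sigma$ has mean $\Gamma^s$ and is independent of $Q_\sigma F$. By (9),

$$E\,d_{G'}(\Theta_\sigma,F)^2=E\,d_{Q_\sigma G'Q_\sigma}(\Theta,Q_\sigma F)^2\le C\,EL_s(F_m).$$

*Step 2: recovering the signs.* Let $\Omega$ be the part of $\Omega_0$ on which $\Gamma'+I/n\ge c(\Gamma+I/n)$. Again $P(\Omega^c)\le Ce^{-cn}$. On $\Omega$ we have $G'\le2G$ and $G\le C(G'+I/n)$. Therefore $cI\le\Theta_\sigma^*G'\Theta_\sigma\le CI$ for every $\sigma$.

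Let $\hat\sigma$ minimize $d_{G'}(\Theta_{\hat\sigma},F)$ over the admissible sign vectors, and write $d=d_{G'}(\Theta_\sigma,F)$. Apply (10) and the triangle inequality to the projectors onto the images under $G'^{1/2}$ of $F$, $Q_\sigma E_D$ and $Q_{\hat\sigma}E_D$. This gives a matrix $B$ with $\|B\|\le C$ and $\|G'^{1/2}(\Theta_\sigma-\Theta_{\hat\sigma}B)\|_{hs}\le Cd$.

Let $\pi$ be the sum of the $\pi_l$ with $\hat\sigma_l\ne\sigma_l$. Then

$$\|G^{1/2}(I-\pi)\Theta(I-B)\|_{hs}^2+\|G^{1/2}\pi\Theta(I+B)\|_{hs}^2=\|G^{1/2}(\Theta_\sigma-\Theta_{\hat\sigma}B)\|_{hs}^2\le C(d^2+1/n).$$

By (6) and the definition of $\mathcal J$, we have $\sum_{l\notin\mathcal J}\lambda_l^s\Theta^*\pi_l\Theta\ge I/8$. So the first term is at least $\|I-B\|_{hs}^2/8$. Writing $2I=(I+B)+(I-B)$ and using (9), we obtain, on $\Omega$,

$$\sum_{l\in\mathcal J}\lambda_l^sq_l1_{\{\hat\sigma_l\ne\sigma_l\}}\le\|G^{1/2}\pi\Theta\|_{hs}^2\le C(d^2+1/n).$$

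*Step 3: testing one sign.* Given the curves and the other signs, the probability that $\hat\sigma_l\neq\sigma_l$ is at least $(1-TV_l)/2$. Here $TV_l$ is the total variation distance between the two possible laws of $(Y_k)_{k\le m}$. Clearly $TV_0=0$.

For $l\ge1$, changing $\sigma_l$ moves $\Theta_\sigma^*X_k$ by at most $C\sqrt{n\lambda_lq_l}\,|V_{kl}|$. Given $\Gamma_n$ and $\sigma$, the vector $\Theta_\sigma^*X_k$ is a linear image of a uniform unit vector, with covariance $\Theta^*\Gamma_n\Theta$. Its exponential moments are therefore bounded on $\Omega_0$. Assumption (A-3), Hölder's inequality and the subadditivity of $h^2$ over products give $E(TV_l^2|\Gamma_n)\le Cm\lambda_lq_l$ on $\Omega_0$.

Since $\sum\lambda_l^sq_l\le2$ on $\Omega_0$, the three steps yield

$$E\,1_{\Omega_0}\sum_{l\in\mathcal J}\lambda_l^sq_l1_{\{m\lambda_lq_l\le c\}}\le C\big(EL_s(F_m)+1/n\big).$$

Sum over $m\le n/2$. The indicator equals one for at least $\min(n/2,c/(\lambda_lq_l))-1$ values of $m$. Thus

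$$n\,E\,1_{\Omega_0}\sum_{l\in\mathcal J}\lambda_l^s\min(q_l,w(\lambda_l))\le C\Big(1+\sum_{m\le n}EL_s(F_m)\Big).$$

The expectation on the left differs from $\rho$ by at most $C/n$. Indeed, $t_l\le\lambda_l^s+1/n$. On $\Omega_0$ at most $8\kappa$ indices lie outside $\mathcal J$, and each contributes at most $C/n$. Off $\Omega_0$, the sum defining $\rho$ is at most 2. ∎

**Lemma 6.2.** *Under* (A-1), *$r_s(n)\le C\rho$.*

**Proof.** Let $\theta$ run over an orthonormal basis of $E_D$, and write $\theta_i=\langle\theta,u_i\rangle$ in this proof. The sum of $\theta_i^2$ over the basis is $D\omega_i$, and $\|\pi_l\theta\|^2\le Dq_l$.

*Step 1: a first bound.* We show that

$$\sum_i\delta_i^s\min(\omega_i,w(\delta_i))\le C\rho.\tag{11}$$

The expectation of $\sum_lt_l\min(\|\pi_l\theta\|^2,w(\lambda_l))$ is at most $D\rho$. It is unchanged if the $\theta_i$ receive independent random signs. With respect to these signs, $\|\pi_l\theta\|^2$ has mean $e_l=\sum_i\theta_i^2\|\pi_lu_i\|^2$ and second moment at most $3e_l^2$. The Paley-Zygmund inequality gives $E\sum_lt_l\min(e_l,w(\lambda_l))\le C\rho$.

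Let $T=\sum_i\min(\theta_i^2,w(\delta_i))\,u_i\otimes u_i$. On $\Omega_0$ we have $\mathrm{tr}(T\pi_l)\le C\min(e_l,w(\lambda_l))$. This uses $T\le w(\Gamma)\le Cw(\Gamma_n)$ for $l\ge1$, and $\mathrm{tr}\,T\le1$ for $l=0$. Also $\sum_lt_l\,\mathrm{tr}(T\pi_l)\ge c\,\mathrm{tr}(T\Gamma^s)$ on $\Omega_0$. Summing over the basis proves (11).

*Step 2: duality.* Consider the following finite network.

- Each $i$ with $\delta_i\ge1/n$ and $\omega_i>0$ is a source, with supply $\delta_i^s\omega_i$.
- Each $j$ with $\delta_j>1/(2n)$ is a sink, with capacity $\delta_j^{s-1}/n\le3\delta_j^sw(\delta_j)$.
- When $1/2<\delta_j/\delta_i<2$, an arc of capacity $\delta_i^s\omega_ic_{ij}$ joins source $i$ to sink $j$.

The cheapest cut that removes a given set $M$ of sinks has the value $r_s(n,M)$, restricted to these sources and arcs. The missing sources contribute at most $C\rho$, by (11). The missing arcs matter only for $i\in M$, and by (3) they contribute at most four times the first sum in (2).

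The maximal flow equals the minimal cut (Ford and Fulkerson (1956)). So there are numbers $y_{ij}\ge0$, supported by the arcs, such that

$$\sum_jy_{ij}\le1,\qquad y_{ij}\le c_{ij},\qquad\sum_i\delta_i^s\omega_iy_{ij}\le3\delta_j^sw(\delta_j),\tag{12}$$

and $r_s(n)\le5\sum_{i,j}\delta_i^s\omega_iy_{ij}+C\rho$. By (11) and (12), the terms with $i=j$ or $\omega_j>w(\delta_j)$ have sum at most $C\rho$. We set these $y_{ij}$ to zero. It remains to prove, for each $\theta$, that

$$\mathcal V:=\sum_{i,j}\delta_i^s\theta_i^2y_{ij}\le C\rho.$$

*Step 3: a rotation identity.* Let $f_l(a)=aw(\lambda_l)/(w(\lambda_l)+a^2)$ and

$$\Phi=\Phi(\Gamma_n,\theta)=\pi_0\theta+\sum_{l\ge1}f_l(\langle\theta,\hat u_l\rangle)\hat u_l.$$

Its derivative in $\theta$ is $I-R$, where $R=\sum_{l\ge1}(1-f_l'(\langle\theta,\hat u_l\rangle))\pi_l$. One checks that

$$f_l(a)^2\le\min(a^2,w(\lambda_l)),\qquad0\le1-f_l'(a)\le3\min(a^2/w(\lambda_l),1).$$

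With subscripts denoting coordinates in the basis $(u_j)$, it follows from (6) that

$$\sum_j\delta_j^sE\Phi_j^2\le C\rho,\qquad\sum_j\delta_j^sw(\delta_j)ER_{jj}\le C\rho.$$

For the second bound we use $w(\Gamma)\le Cw(\Gamma_n)$ when $s=0$, and $\delta w(\delta)\le1/n=t_lw(\lambda_l)$ when $s=1$. The event $\Omega_0^c$ is negligible because $\|\Phi\|\le1$ and $\mathrm{tr}\,R\le3n$.

For $i\ne j$, let $Q_t$ be the rotation of angle $t$ that turns $u_i$ toward $u_j$. We have $\Phi(Q_t\Gamma_nQ_t^*,Q_t\theta)=Q_t\Phi(\Gamma_n,\theta)$. Rotating the curves changes the law of only two Gaussian coordinates. The corresponding score at $t=0$ is

$$S_{ij}=(\delta_j^{-1}-\delta_i^{-1})\sum_k\langle X_k,u_i\rangle\langle X_k,u_j\rangle.$$

Its variance is $1/c_{ij}$, and for fixed $j$ the $S_{ij}$ are uncorrelated. We take expectations and differentiate at $t=0$, which is allowed since $\Phi$ and $R$ are bounded. The $j$th coordinate gives

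$$\theta_i=E\Phi_i-E(S_{ij}\Phi_j)+\theta_iER_{jj}-\theta_jER_{ij}.\tag{13}$$

*Step 4: summation.* Multiply (13) by $\delta_i^s\theta_iy_{ij}$ and sum over $i,j$. The left side gives $\mathcal V$.

By the Cauchy-Schwarz inequality and $\sum_jy_{ij}\le1$, the first term on the right is at most $C\sqrt{\rho\mathcal V}$. Since $y_{ij}\le c_{ij}$, the second is at most

$$\Big(\sum_j\delta_j^sE\Phi_j^2\Big)^{1/2}\Big(\sum_{i,j}\delta_j^{-s}\delta_i^{2s}\theta_i^2y_{ij}^2/c_{ij}\Big)^{1/2}\le C\sqrt{\rho\mathcal V}.$$

The third is at most $C\rho$, by the last constraint in (12). For the fourth, $R\ge0$ gives $2|\theta_i\theta_jR_{ij}|\le\theta_i^2R_{jj}+\theta_j^2R_{ii}$. Whenever $y_{ij}>0$ we have $\theta_j^2\le Dw(\delta_j)\le2Dw(\delta_i)$, so this term is also at most $C\rho$.

Therefore $\mathcal V\le C\sqrt{\rho\mathcal V}+C\rho$, and $\mathcal V\le C\rho$. ∎

### 6.3. Proof of Theorem 3.1(ii)

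We first show that two eigenvectors of $\Gamma$ with small $c_{ij}$ have little weight on the same sample eigenvalues. For $x>0$, put $y=x/\sqrt n$, $z=x+\sqrt{-1}\,y$, and

$$\varphi_x(\lambda)=\frac{y^2}{|\lambda-z|^2},\qquad p_i(x)=\langle u_i,\varphi_x(\Gamma_n)u_i\rangle,\qquad N(x)=1+\sum_{l=1}^n\varphi_x(\lambda_l).$$

Let $\bar p_i(x)=E(p_i(x)|\lambda_1,\ldots,\lambda_n)$.

**Lemma 6.3.** *Under* (A-1), *if $\delta_i\neq\delta_j$ both belong to $[x/C_0,C_0x]$, then*

$$E\,\frac{\bar p_i(x)\bar p_j(x)}{N(x)}\le C\,c_{ij}\,E\big(p_i(x)+p_j(x)\big),$$

*where $C$ depends only on $C_0$.*

**Proof.** For a nonnegative $n\times n$ matrix $S$, define

$$N_S=1+\mathrm{tr}\,\varphi_x(S),\qquad Z_i(S)=\frac z{\delta_i}-\frac zn\mathrm{tr}(z-S)^{-1},\qquad\mu_i(S)=\frac{N_S}{n|Z_i(S)|^2}.$$

For $\lambda\ge0$ outside $[x/2,2x]$, both $\varphi_x(\lambda)$ and $(\lambda/x)\varphi_x(\lambda)$ are at most $4/n$. Consequently

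$$\mathrm{Im}\,Z_i(S)=n^{-1/2}\big(x/\delta_i+x^{-1}\mathrm{tr}\,S\varphi_x(S)\big)\asymp N_S/\sqrt n.\tag{14}$$

Let $W=\mathbf X\mathbf X^*/n$, whose eigenvalues are $\lambda_1,\ldots,\lambda_n$. Write $W=W_i+\delta_i\xi\xi^T/n$, where $\xi=\mathbf Xu_i/\sqrt{\delta_i}$ is standard normal and independent of $W_i$.

A symmetric perturbation of rank one changes $\mathrm{tr}(z-S)^{-1}$ by at most $1/y$. So replacing $W$ by $W_i$ changes $N_S$ by at most 1, and changes $Z_i$ and $Z_j$ by at most $2/\sqrt n$. By (14), each of $N_S$, $\mu_i(S)$ and $\mu_j(S)$ changes by at most a constant factor.

We have $p_i=y\,\mathrm{Im}\langle u_i,(\Gamma_n-z)^{-1}u_i\rangle$. The Sherman-Morrison formula gives

$$p_i=\frac y{\delta_i}\frac{\mathrm{Im}\,Z}{|Z|^2},\qquad Z=\frac z{\delta_i}-\frac zn\,\xi^T(z-W_i)^{-1}\xi.$$

Condition on $W_i$, and put $\bar Z=Z_i(W_i)$ and $\zeta=Z-\bar Z$. This is a centered Gaussian quadratic form, and $E|\zeta|^4\le C(N_{W_i}/n)^2$. Next,

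$$p_i\le C\big(N_{W_i}/n+|\zeta|^2\big)/|\bar Z|^2.$$

This follows from (14) when $|\zeta|\le|\bar Z|/2$, and from $p_i\le1$ otherwise. In the other direction, $\mathrm{Im}\,Z>0$ and $(E|\zeta|^4)^{1/4}\le C\,\mathrm{Im}\,\bar Z$, so that

$$(\mathrm{Im}\,\bar Z)^2\le E\frac{\mathrm{Im}\,Z}{|Z|^2}\;E\big(|Z|^2\,\mathrm{Im}\,Z\big)\le C\,|\bar Z|^2\,\mathrm{Im}\,\bar Z\;E\frac{\mathrm{Im}\,Z}{|Z|^2}.$$

We have proved that

$$E(p_i^2|W_i)\le C\mu_i(W_i)^2,\qquad E(p_i|W_i)\ge c\,\mu_i(W_i).\tag{15}$$

Now let $\mu_i$, $\mu_j$ and $N$ be evaluated at $W$. They are functions of the sample eigenvalues. Use $2\bar p_i\bar p_j\le\bar p_i^2\mu_j/\mu_i+\bar p_j^2\mu_i/\mu_j$, then Jensen's inequality, and then (15) after replacing $W$ by $W_i$ or $W_j$. This gives

$$E\frac{\bar p_i\bar p_j}N\le E\frac{\mu_jp_i^2}{2\mu_iN}+E\frac{\mu_ip_j^2}{2\mu_jN}\le C\,E\frac{\mu_i\mu_j}N.$$

The difference $Z_i(W)-Z_j(W)=z(\delta_i^{-1}-\delta_j^{-1})$ is deterministic, and its squared modulus is at least $c/(nc_{ij})$. Hence $\min(\mu_i,\mu_j)\le CNc_{ij}$, and $\mu_i\mu_j/N\le Cc_{ij}(\mu_i+\mu_j)$. The second part of (15) completes the proof. ∎

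**Lemma 6.4.** *Under* (A-1), *for every finite $M$ there is a set $J\subset\{1,\ldots,n\}$, depending on the data only through $\lambda_1,\ldots,\lambda_n$, such that*

$$E\Big(\sum_{l\in J}\frac{t_l}{n\lambda_l}+\sum_{l\notin J}t_lq_l\Big)\le C\,r_s(n,M),\tag{16}$$

*where the second sum includes $l=0$. In particular, $\rho\le Cr_s(n)$.*

**Proof.** On $\Omega_0$, if $\lambda_l\ge1/n$, then $\langle\hat u_l,\Gamma\hat u_l\rangle\le C\lambda_l$ and $\langle\hat u_l,(\Gamma+I/n)^{-1}\hat u_l\rangle\le C/\lambda_l$. Markov's inequality gives a constant $C_1\ge1$ with the following property. If $\lambda_l\ge C_1/n$, the indices $j$ with $\delta_j\in[\lambda_l/C_1,C_1\lambda_l]$ carry at least half of $\sum_j\langle\hat u_l,u_j\rangle^2=1$.

Let $x$ run over the grid $(2C_1/n)(1+n^{-1/2})^k$, $k\ge0$. Put

$$I_x=[x,x+x/\sqrt n),\qquad\mathcal N_x=\{j:x/(4C_1)\le\delta_j\le4C_1x\}.$$

We have $\varphi_x\ge1/2$ on $I_x$. The grid points with $j\in\mathcal N_x$ have spacing of order $\delta_j/\sqrt n$, which is also the width of $\varphi_x$. Therefore

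$$\sum_{x:\,j\in\mathcal N_x}p_j(x)\le C.\tag{17}$$

Call $I_x$ *occupied* if it contains a sample eigenvalue. Eigenvalues outside $[x/2,2x]$ contribute at most 4 to $N(x)$. So on $\Omega_0$, an occupied interval satisfies $N(x)\le22\sum_{j\in\mathcal N_x}p_j(x)$.

Let $\Omega_1=\{P(\Omega_0|\lambda_1,\ldots,\lambda_n)\ge1/2\}$, so that $P(\Omega_1^c)\le Ce^{-cn}$. On $\Omega_1$, every occupied interval satisfies

$$N(x)\le44\sum_{j\in\mathcal N_x}\bar p_j(x).\tag{18}$$

*Select* $I_x$ if $N(x)\le88\sum_{j\in\mathcal N_x\cap M}\bar p_j(x)$. Let $J$ be the set of $l$ for which $\lambda_l$ lies in a selected interval. Since $I_x$ contains at most $2N(x)$ eigenvalues, (17) gives

$$\sum_{l\in J}\frac{t_l}{n\lambda_l}\le C\sum_x\frac{x^{s-1}}n\sum_{j\in\mathcal N_x\cap M}\bar p_j(x)\le C\sum_{j\in M}\frac{\delta_j^{s-1}}n.$$

By (7), the second sum in (16) has expectation $\sum_i\omega_i\beta_i$, where $\beta_i=E\sum_{l\notin J}t_l\|\pi_lu_i\|^2$. We always have $\beta_i\le\delta_i^s+1/n$. This is enough when $i\notin M$. It is also enough when $i\in M$ and $\delta_i<4C_1/n$, since then $\delta_i^s\le C\delta_i^{s-1}/n$.

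Let $i\in M$ and $\delta_i\ge4C_1/n$. For $\lambda_l\notin[\delta_i/2,2\delta_i]$ we have $t_l\le C\delta_i^{s-2}(\lambda_l-\delta_i)^2$. By (8), these $l$ contribute at most $C\delta_i^{s-1}/n$ to $\beta_i$.

The other $l\notin J$ have $t_l\le C\delta_i^s$, and lie in occupied, unselected intervals with $i\in\mathcal N_x$. On $\Omega_1$, by (18), such an interval satisfies $N(x)\le88\sum_{j\in\mathcal N_x\setminus M}\bar p_j(x)$. The expected sum of $\|\pi_lu_i\|^2$ over these $l$ is thus at most

$$C\sum_{j\notin M}\ \sum_{x:\,i,j\in\mathcal N_x}E\frac{\bar p_i(x)\bar p_j(x)}{N(x)}+P(\Omega_1^c)\le C\sum_{j\notin M}c_{ij}+\frac Cn,$$

by Lemma 6.3 and (17). It is also at most 1. Hence

$$\beta_i\le C\delta_i^s\min\Big(1,\sum_{j\notin M}c_{ij}\Big)+C\delta_i^{s-1}/n,$$

which proves (16). The last assertion follows from $w(\lambda)\le1/(n\lambda)$. ∎

It remains to bring in the responses. Let $z_l=\sqrt{n/\lambda_l}\,\langle\hat m(\cdot),\hat u_l\rangle\in L^2(\mathbb R)$.

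**Lemma 6.5.** *Under* (A-1) *and* (A-2), *one can write $z_l=\alpha_l+\eta_l$, where $\|\alpha_l\|^2\le Cn\lambda_lq_l$ on $\Omega_0$ and $E(e^{2\|\eta_l\|^2/5}|\Gamma_n)\le3$. On a subset of $\Omega_0$ of probability at least $1-C/n$, every $J\subset\{1,\ldots,n\}$ satisfies*

$$L_s(\hat E(J))\le Ct_0q_0+C\sum_{l=1}^n\frac{t_l}{n\lambda_l}\|z_l1_{\{l\in J\}}-\alpha_l\|^2.\tag{19}$$

**Proof.** Let $\Psi:L^2(\mathbb R)\to\mathbb R^n$ have rows $K(Y_k-\cdot)$, and let $\mathbf U=\mathbf X\Theta$. By least squares, write $\Psi=\mathbf UA_n+\Xi$ with $\mathbf U^*\Xi=0$. Since $\|\Psi\|_{hs}^2=n$, we have $\|\Xi\|_{hs}^2\le n$, and $\|A_n\|^2\le2$ on $\Omega_0$. Now $z_l=\Psi^*v_l$, and we take

$$\alpha_l=\sqrt{n\lambda_l}\,A_n^*\Theta^*\hat u_l,\qquad\eta_l=\Xi^*v_l.$$

The bound on $\alpha_l$ follows from (9).

The variables $X_k-\Gamma\Theta U_k$ are Gaussian and independent of $\mathbf U$ and of the responses. Condition on $\mathbf U$, the responses and $\Gamma_n$. The law of $v_l$ is then invariant under the orthogonal matrices that fix the columns of $\mathbf U$. So $\|\eta_l\|^2$ is stochastically smaller than $\sum_ka_ke_k^2$, where $a_k\ge0$, $\sum a_k\le n$, and $e$ is uniform on the unit sphere of $\mathbb R^{n-D}$. The even moments of $\sqrt{n-D}\,e_1$ do not exceed the normal ones. By convexity, for $n\ge10D$,

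$$E\big(e^{2\|\eta_l\|^2/5}\big|\Gamma_n\big)\le Ee^{2ne_1^2/5}\le\Big(1-\frac{4n}{5(n-D)}\Big)^{-1/2}\le3.$$

Let $\hat T=\mathbf X^*\Psi/n$, so that $\hat T\hat T^*=\int\hat m\otimes\hat m$. Its mean is $T=\Gamma\Theta A$, where $Af=E\big(U\int K(Y-y)f(y)dy\big)$, and $E\|\hat T-T\|_{hs}^2\le1/n$.

The operator $A$ has rank $D$. Indeed, if $A^*a=0$, the signed measure $E(a^TU;\,Y\in dy)$ has zero convolution with $K(-\cdot)$. The Fourier transform of $K$ is entire and not identically zero, so this measure vanishes. Thus $E(a^TU|Y)=0$, and $a=0$ by (A-2). Since $A=\Theta^*T$, the $D$th singular value of $T$ is at least $c$.

Let $\hat B:\mathbb R^D\to L^2(\mathbb R)$ have as columns the leading right singular vectors of $\hat T$. Then $\hat E(J)$ is the range of $\Gamma_J^+\hat T\hat B$. Consider the part of $\Omega_0$ on which $\|\hat T-T\|$ is below a small constant. It has probability at least $1-C/n$. There the smallest singular value of $T\hat B$ is at least $c$. The same holds for $A\hat B$, because $\|\Gamma\Theta\|\le1$, and then for $A_n\hat B$, because $A_n=(\Theta^*\Gamma_n\Theta)^{-1}\Theta^*\hat T$.

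With $\Delta=\Gamma_J^+\hat T-\Theta A_n$, we have

$$\Gamma_J^+\hat T\hat B(A_n\hat B)^{-1}-\Theta=\Delta\hat B(A_n\hat B)^{-1}.$$

By (9) and (6), $L_s(\hat E(J))\le C\sum_lt_l\|\pi_l\Delta\|_{hs}^2$. Finally, $\|\pi_0\Delta\|_{hs}^2\le Cq_0$ and $\Delta^*\hat u_l=(z_l1_{\{l\in J\}}-\alpha_l)/\sqrt{n\lambda_l}$. ∎

To prove Theorem 3.1(ii), choose $M$ with $r_s(n,M)\le2r_s(n)$, and take $J$ from Lemma 6.4. Since $J$ is a fixed function of the sample eigenvalues, $\hat E(J)$ is coordinate-free. By Lemma 6.5, its risk is at most $C/n$ plus a constant times the left side of (16). ∎

### 6.4. Proof of Theorem 4.1

(i) We have $\hat J=\{l:\|z_l\|>\tau_l\}$. Suppose that $\|\eta_l\|^2\le3\tau_l^2/4$. Then $l\in\hat J$ implies $\|\alpha_l\|\ge c\tau_l$, and $l\notin\hat J$ implies $\|\alpha_l\|\le2\tau_l$. In every case $\|z_l1_{\{l\in\hat J\}}-\alpha_l\|\le\tau_l+\|\eta_l\|$. Hence

$$\|z_l1_{\{l\in\hat J\}}-\alpha_l\|^2\le C\min(\|\alpha_l\|^2,\tau_l^2)+C\|\eta_l\|^21_{\{\|\eta_l\|^2>3\tau_l^2/4\}}.$$

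The last term is at most $Ce^{2\|\eta_l\|^2/5}e^{-\tau_l^2/4}$. On $\Omega_0$, its expectation given $\Gamma_n$ is therefore at most $C\lambda_l^2$. Substitution in (19) gives

$$EL_s(\hat E)\le\frac Cn+C\,E\,1_{\Omega_0}\Big(t_0q_0+\sum_{l\ge1}t_l\min\Big(q_l,\frac{\tau_l^2}{n\lambda_l}\Big)\Big).\tag{20}$$

If $\lambda_l\le1/n$, then $q_l\le2\min(q_l,w(\lambda_l))$. Otherwise $\tau_l^2\le8\log(2n)$ on $\Omega_0$, and $1/(n\lambda_l)\le2w(\lambda_l)$. So (20) is at most $C\rho\log n$, and Lemma 6.4 applies.

(ii) Let $k=\lfloor n^{1/4}\rfloor$ and $\delta_1=1/2$. Let $\delta_2,\ldots,\delta_{k+1}$ be equally spaced from $1/(4k)$ to $1/(8k)$. Take the remaining eigenvalues below $1/(16k)$, with $\mathrm{tr}\,\Gamma=1$. For $2\le j\le k+1$, consider the model whose direction is proportional to $u_1+au_j$, where $a^2=c_0k\log k/n$.

For large $n$ we have $\kappa\le3$. The choice $M=\{1,j\}$ and (3) give

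$$r_s(n)\le C\big(k^{1-s}+a^2k^{2-s}\big)/n\le Ck^{1-s}/n.$$

The Kullback-Leibler divergence between the samples from two of these models is at most $Cna^2/k=Cc_0\log k$. The corresponding projectors $\Pi_{\Gamma^{s/2}E_D}$ are at squared distance at least $ca^2k^{-s}$. For small $c_0$, Fano's inequality (Tsybakov (2009, Chapter 2)) and (10) show that $EL_s(F_n)\ge ck^{1-s}\log k/n$ in one of the models. ∎

### 6.5. Proof of Theorem 4.2

By (10), $\|\Pi_F-\Pi\|_{hs}^2$ lies between $DL_0(F)$ and $2DL_0(F)$. Thus (b) implies (c) by Theorem 3.1(ii). Clearly (d) implies (c).

Assume (a), and let $\delta_*$ be the smallest $\delta_i$ with $\omega_i>0$. The choice $M=\{j:\delta_j\ge\delta_*/2\}$ and (3) give (b). To obtain (d), use (20). On $\Omega_0$, at most $4/\delta_*$ indices have $\lambda_l\ge\delta_*/2$, and each contributes $O(1/n)$. By (7) and (8), the expected sum of the other $q_l$ is at most $8/(n\delta_*)$.

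Suppose finally that (a) fails, so that $\omega_i>0$ for infinitely many $i$. For such an $i$, let $Q=I-2u_i\otimes u_i$. The models $(\Gamma,\Theta)$ and $(\Gamma,Q\Theta)$ have the same law of $X$. By (A-3), their squared Hellinger distance for one observation is at most $C\delta_i\omega_i$. At the sample size $n_i=\lfloor c/(\delta_i\omega_i)\rfloor$, their total variation distance is therefore at most $1/2$.

For large $i$,

$$\|\Pi-Q\Pi Q\|_{hs}^2=8D\omega_i(1-D\omega_i)\ge4\omega_i.$$

So the events $\{\|\Pi_{F_{n_i}}-\Pi\|_{hs}^2<\omega_i\}$ and $\{\|\Pi_{F_{n_i}}-Q\Pi Q\|_{hs}^2<\omega_i\}$ are disjoint. If $F_{n_i}$ is coordinate-free, the first has the same probability under the first model as the second has under the second model. This probability is then at most $3/4$, and

$$P\big(n_i\|\Pi_{F_{n_i}}-\Pi\|_{hs}^2\ge n_i\omega_i\big)\ge1/4.$$

Since $n_i\omega_i\asymp1/\delta_i\to\infty$, statement (c) fails. ∎

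## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edition. Springer, New York.

Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 97-114. Wadsworth, Belmont.

Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Cook, R. D., Forzani, L. and Yao, A. F. (2010). Necessary and sufficient conditions for consistency of a method for smoothed functional inverse regression. *Statist. Sinica* **20**, 235-238.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica* **20**, 927-960.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425-455.

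*Envelope-based partial least squares in functional regression* (2025). arXiv:2505.14876.

Ferré, L. and Yao, A. F. (2003). Functional sliced inverse regression analysis. *Statistics* **37**, 475-488.

Ferré, L. and Yao, A. F. (2005). Smoothed functional inverse regression. *Statist. Sinica* **15**, 665-683.

Ford, L. R. and Fulkerson, D. R. (1956). Maximal flow through a network. *Canad. J. Math.* **8**, 399-404.

Forzani, L. and Cook, R. D. (2007). A note on smoothed functional inverse regression. *Statist. Sinica* **17**, 1677-1681.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35**, 70-91.

*High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality*. arXiv:2612.42617.

Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

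Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* **23**, 110-133.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* **151**, 233-264.

Li, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316-342.

Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *Proceedings of the 21st International Conference on Machine Learning*.

Silin, I. and Fan, J. (2022). Canonical thresholding for nonsparse high-dimensional linear regression. *Ann. Statist.* **50**. arXiv:2007.12313.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. *Ann. Inst. H. Poincaré Probab. Statist.* **58**. arXiv:2005.06869.
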